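# TWO-TERM ASYMPTOTICS OF OPTIMAL DESIGN POINTS FOR REJECTION ALGORITHMS

Claude

*Autonomous unpublished manuscript*

Key Words: Random variate generation, transformed density rejection, optimal design points, boundary layer, iterated logarithm

## ABSTRACT

The smallest area between hat and squeeze in transformed density rejection is known to first order in the number $n$ of design points. We determine the second term, on bounded and unbounded domains and among all designs, for the transformations $T_c$ with $-1<c\le0$. Our regularity conditions hold for every $T_c$-concave density built from exponentials, logarithms and antiderivatives whose transform is not affine. Each end of the domain changes the effective number of points, either by a constant that depends only on the type of the end or by the iterated logarithm $\log^*n$. The second case occurs for the normal distribution with the logarithmic transformation. We also locate the exactly optimal points, apart from the outermost ones, to within a bounded number of cells. If the curvature is positive and no $\log^*n$ term occurs, the error is a vanishing fraction of a cell.

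## 1. INTRODUCTION

Transformed density rejection (TDR) [6, 7] builds a hat and a squeeze for a density $f$ from tangents and secants of a concave function $T(f)$. Its cost is governed by the area $A_1$ between hat and density, the area $A_2$ between density and squeeze, and their sum $A_3$. These areas depend on the points of contact, which are called design points.

Derflinger and Hörmann [4] considered a $C^5$ density on a compact interval on which $\theta=-T(f)''/(24\,T'(f))$ lies between positive constants. They fixed the two outer points and generated the others as quantiles of a partitioning function. They proved that the best such function is proportional to $\theta^{1/3}$, and that it gives $A_j\sim jI^3/n^2$ with $I=\int\theta^{1/3}$. Tails are treated in [4] by a numerical search, and zeros of $\theta$, as for $\exp(-x^4)$, are excluded from the theorem.

The first-order law has close relatives in convex geometry. They are due to McClure and Vitale [11] for smooth curves, Ludwig [10] for arbitrary convex discs, Böröczky [2] for $C^2$ bodies, and Baêta [1] for weighted approximation of convex functions. Further terms are known for smooth closed curves of positive curvature [9, 13], where the correction has order $n^{-4}$. For densities we shall see that the ends of the domain produce a larger correction, which these results do not describe.

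For $T=T_c$ with $-1<c\le0$, and under conditions (A)–(C) below, we prove that the minimum over all designs is
$$A_j(n)=\frac{jI^3}{(n-\kappa+o(1))^2}$$
unless $j\ge2$ and an end is of a *critical* type. Here $\kappa$ is a sum of local constants, one for each end and each zero of $\theta$. For $j\ge2$ a critical end contributes $\log^*n+O(1)$ instead, where $\log^*n$ counts the logarithms needed to bring $n$ down to at most 1. For the standard normal density and $T=\log$ this gives
$$A_3(n)=\frac{3\sqrt3\,\pi}{4\,(n-2\log^*n+O(1))^2}.$$
In this example the design rule of [4] does not attain the second term. We also obtain a corrected quantile formula for the exactly optimal points.

Two ideas are borrowed. Defining a boundary energy by subtracting the bulk energy is familiar from atomic chains; see Braides and Cicalese [3]. Recursions that start from the outermost point are used for optimal quantizers of exponential and power laws; see Fort and Pagès [5].

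Section 2 states the assumptions, and Section 3 estimates single cells. Section 4 proves the main theorem. Section 5 verifies the assumptions for densities in closed form. Section 6 returns to the setting of [4] with a general transformation, and Section 7 gives examples.

## 2. TDR ON THE WHOLE DOMAIN

Fix $-1<c\le0$ and let $T(y)=T_c(y)=(y^c-1)/c$, with $T_0=\log$. Put $G=T^{-1}$, and $G(y)=\infty$ if $1+cy\le0$. Then $G$ is convex, $G(0)=G'(0)=1$, and
$$G(T(F)+y)=F\,G(F^{-c}y).\tag{1}$$
Let $f$ be positive, integrable and $C^2$ on $(q,r)$, where $-\infty\le q<r\le\infty$, and let $\phi=T(f)$ be concave. Such an $f$ is bounded and unimodal. At an infinite end it is $O(|x|^{-1-\omega})$ for some $\omega>0$. Constants $C$ may depend on $f$ and $c$.

A design $p_1\le\dots\le p_n$ cuts the domain into $n-1$ *cells* and two *tails*, together called *pieces*. The hat is the minimum of the functions
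$$h_p(x)=G(\phi(p)+\phi'(p)(x-p))$$
over the design points $p$. The squeeze is $G$ of the secant on a cell, and zero on a tail. For $j=1,2,3$ we write $a_j$ and $b_j$ for the contributions of a cell and of a tail to $A_j$.

These areas increase with the interval, and a tail has at least the area of any cell inside it. The area of a tail tends to zero as the tail shrinks to its end. For the hat at the right end this follows by dominated convergence: either $h_p$ is decreasing and integrable on $(p,r)$ for some $p$, or $r<\infty$ and $h_p$ is bounded there for $p$ near $r$.

We admit $q$ and $r$ as design points, defining areas by monotone limits. This does not change the infimum $A_j(n)$ of the total area. It makes the total area lower semicontinuous on a compact set, so optimal designs exist.

Define
$$\theta=-\tfrac1{24}f^{1-c}\phi'',\qquad S(x)=\int_q^x\theta^{1/3},\qquad I=S(r),\qquad V=S/I .$$
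The integral $I$ is finite, because for $x$ near $r$, and likewise near $q$,
$$\Big(\int_x^r\theta^{1/3}\Big)^3\le C\int_x^r f.\tag{2}$$
To prove (2), let $f$ be monotone and vary by at most a factor 2 on an interval $J$. Put $\lambda=\sup_Jf^c/|J|$. Hölder's inequality gives
$$\Big(\int_J(-\phi'')^{1/3}\Big)^3\le\int_J\frac{-\phi''}{(\lambda+|\phi'|)^2}\;\Big(\int_J(\lambda+|\phi'|)\Big)^2\le C\lambda|J|^2,$$
and hence $(\int_J\theta^{1/3})^3\le C|J|\inf_Jf$. This suffices if $f(r-)>0$. Otherwise split $[x,r)$ into intervals $J_k$ on which $f$ halves. Concavity gives $|J_{k+1}|\le2^{-c}|J_k|$, so the bounds decrease geometrically and (2) follows.

**From now on, lengths and distances are measured in the coordinate $S$.**

We describe the right end; the left end is treated by reflection. Let $u=I-S(x)$ and $\tau=-\log u$, and let a dot denote $d/d\tau$. Put
$$\ell=\dot x=u\,\theta^{-1/3},\qquad \alpha=\frac{\dot\ell}{\ell},\qquad\beta=-\frac{\dot f}{f},\qquad\varepsilon=\frac{24u^3}{f\ell}.$$
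Since $24\theta/f=-(\log f)''-c\,((\log f)')^2$ and $(\log f)'=-\beta/\ell$, we have
$$\dot\beta=\varepsilon+\beta(\alpha+c\beta),\qquad\dot\varepsilon=(\beta-\alpha-3)\,\varepsilon.\tag{3}$$

We make the following assumptions.

**(A)** The function $\theta$ has finitely many zeros in $(q,r)$, and $f$ is $C^5$ elsewhere. Near a zero $z$ we have $\theta=|x-z|^m\theta_1$, where $m>0$ and $\theta_1$ is positive and $C^3$.

**(B)** At each end, $\alpha,\beta,\varepsilon$ have finite limits $\alpha_0,\beta_0,\varepsilon_0$, and $\dot\alpha,\ddot\alpha$ are bounded.

We call $(\alpha_0,\beta_0)$ the *type* of the end and put $\nu=\beta_0-\alpha_0$. By (3), $\varepsilon_0=-\beta_0(\alpha_0+c\beta_0)$. As $f$ and $\varepsilon$ are bounded and $\int f\ell\,d\tau<\infty$, we have $\beta_0\ge0$ and $0\le\nu\le3$. There are thus three classes of ends:

- Class I: $\varepsilon_0>0$. Then $\nu=3$ and $\beta_0>0$.
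- Class II: $\varepsilon_0=0<\beta_0$. Then $\alpha_0=-c\beta_0\ge0$ and $\nu>0$.
- Class III: $\varepsilon_0=\beta_0=0$. Then $\alpha_0=-\nu$.

An end is *critical* if $\varepsilon_0=0$ and $\nu\in\{0,3\}$. The last assumption is needed only for $j\ge2$.

**(C)** At a critical end, $\varepsilon$ and $f\ell$ are eventually monotone, and
$$|\alpha-\alpha_0|+|\beta-\beta_0|+\varepsilon=O(1/L(\tau)),$$
where $L$ is the identity or some fixed iterate of the logarithm.

Let $Z$ consist of the two ends and the zeros of $\theta$. For given $j$, a point of $Z$ is *exceptional* if it is a critical end and $j\ge2$. Otherwise it is *ordinary*.

## 3. THE AREAS OF CELLS AND TAILS

Fix a point $x_0$ near the right end, with values $u,\tau,\ell,\varepsilon$. Put $\xi=(x-x_0)/\ell$ and $F=f/f(x_0)$, and define $g$ by $d^2T(F)/d\xi^2=-\varepsilon g$. At the point with parameter $\tau+t$,
$$\dot\xi=e^{\int_\tau^{\tau+t}\alpha},\qquad F=e^{-\int_\tau^{\tau+t}\beta},\qquad g=\frac{F^{c-1}e^{-3t}}{\dot\xi^{3}}=\frac{F^c}{\dot\xi^{2}}\,\frac{\varepsilon(\tau+t)}{\varepsilon(\tau)}.\tag{4}$$
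The end itself lies at $\xi=R=(r-x_0)/\ell$.

On a cell $[0,\xi_2]$, the gaps between $T(F)$ and its tangents and secant are $\varepsilon D_1$ and $\varepsilon D_2$, where
$$D_1(\xi)=\min\Big\{\int_0^\xi(\xi-\zeta)g\,d\zeta,\ \int_\xi^{\xi_2}(\zeta-\xi)g\,d\zeta\Big\},$$
$$D_2(\xi)=\int_0^{\xi_2}\min(\xi,\zeta)\Big(1-\frac{\max(\xi,\zeta)}{\xi_2}\Big)g\,d\zeta.\tag{5}$$
The tangents meet at the centroid of $g\,d\zeta$ on the cell. The kernel in (5) is at most $\min(\xi,\zeta,R-\zeta)$. By (1),
$$a_1=24u^3\!\int F\,\frac{G(\varepsilon F^{-c}D_1)-1}{\varepsilon}\,d\xi,\qquad a_2=24u^3\!\int F\,\frac{1-G(-\varepsilon F^{-c}D_2)}{\varepsilon}\,d\xi.\tag{6}$$
Since $G$ is convex, the second integrand lies between
$$C^{-1}\min(F^{1-c}D_2,\ F/\varepsilon)\qquad\text{and}\qquad F^{1-c}D_2.\tag{7}$$

**LEMMA 1:** Assume (A) and (B). There is $\eta>0$ such that (a) and (b) hold for every cell of length $\Delta\le\eta d$ with an end point $s$ at distance $d$ from $Z$.

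(a) $a_j/j=\Delta^3(1+O(\Delta^2/d^2))$.

(b) If $s$ is moved so as to enlarge the cell, the derivative of $a_j/j$ is
$$3\Delta^2+\gamma(s)\Delta^4+O(\Delta^5/d^3).$$
Here $\gamma(s)=O(d^{-2})$ is the same for cells on either side of $s$.

(c) Every piece, of any length $\Delta$, has area at least $\Delta^3/C$.

Proof: By (B), (3) and (4), the functions $\xi,F,g$ have three uniformly bounded derivatives for small $|t|$, and $\dot\xi,F,g$ are bounded away from zero. The same holds on either side of a zero $z$ of $\theta$, with $u$ the distance to $z$. Indeed, by (A), $\ell$ is then $|x-z|$ times a positive $C^3$ function.

On a short cell $[\xi_1,\xi_1+\delta]$ near 0, substitute $\xi=\xi_1+y\delta$. Then $D_2/\delta^2$ and the two branches of $D_1/\delta^2$ are integrals of $g(\xi_1+y'\delta)$ against polynomial kernels. The branches meet at $y=\int_0^1y'g\,dy'/\int_0^1g\,dy'$.

As $(G(x)-1)/x$ is smooth near 0, (6) shows that $a_j/(u^3|\delta|^3)$ is a symmetric, uniformly $C^3$ function of the two end points. On the diagonal it equals $jF^{1-c}g$. The function $\Delta/(u|\delta|)=\int_0^1(F^{1-c}g)^{1/3}dy$ has the same regularity. Hence, in the coordinate $S$,
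$$a_j=j\Delta^3Q(s_1,s_2),$$
where $Q$ is symmetric, equals 1 on the diagonal, and has $k$-th derivatives $O(d^{-k})$ for $k\le3$. Away from $Z$ the same computation is uniform by compactness.

On the diagonal, $\nabla Q=0$ and $Q_{11}=Q_{22}=-Q_{12}$. Taylor's formula gives (a) and (b), with $\gamma=\frac52Q_{11}(s,s)$. Finally, a piece of length $\Delta$ contains a cell of length $\Delta/C$ to which (a) applies with relative error below $1/2$. This gives (c). ∎

Cells close to $Z$ are described by *models*. At an end, freeze $\alpha,\beta,\varepsilon$ at their limits in (4)–(6), using the first expression for $g$. If $\varepsilon_0=0$, read the integrands in (6) as $F^{1-c}D_i$. This defines the model area $a_j^0(u,v)$ of the cell between distances $u\ge v>0$ from the end. We define $a_j^0(u,0)$ as the limit for $v\downarrow0$, and put $a_j^0(0,0)=0$. The true areas are written $a_j(u,v)$ and $b_j(u)$.

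Let $R_0=1/|\alpha_0|$ if $\alpha_0<0$, and $R_0=\infty$ otherwise. Put
$$H(\beta,\rho)=\int_0^\rho\xi\,G'(-\beta\xi)\,d\xi,\qquad b_1^0=8H(\beta_0,R_0),\qquad b_2^0=8/\varepsilon_0,\qquad b_3^0=b_1^0+b_2^0.$$
A model tail of length $u$ has area $b_j^0u^3$, with the convention $\infty\cdot0=0$.

At a zero of order $m$, the model consists of the plain areas for a concave function with second derivative $-24|x|^m$, with length element $|x|^{m/3}dx$. All model areas are homogeneous of degree 3.

**LEMMA 2:** Assume (A) and (B), let $z\in Z$ be ordinary, and let $w\to0$. Suppose that the signed distances from $z$ of the end points of a cell, divided by $w$, converge. Then $a_j/w^3$ converges to the area of the corresponding model cell, which is finite. At an ordinary end, moreover, $b_j(u)/u^3\to b_j^0$.

Proof: Near a zero of $\theta$, both $G'$ and $\phi''/|x-z|^m$ are constant up to factors $1+o(1)$, and the claim follows.

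At an end, the functions $\dot\xi,F,g$ converge locally uniformly in $t$. This settles cells whose limit does not touch the end. No pole of $G$ interferes, since either $\varepsilon\to0$ or the model density is decreasing. By monotonicity it remains to treat the tail and to prove
$$a_j(u,0)/u^3\to a_j^0(1,0)<\infty.\tag{8}$$

Say that a function has *exponent* $\sigma$ if, for each $\delta>0$, it is $O(e^{(\sigma+\delta)t})$ on $t\ge0$, uniformly for large $\tau$. A negative exponent provides an integrable majorant. By (4), $g\dot\xi$ has exponent
$$\sigma=(1-c)\beta_0-2\alpha_0-3.$$
Also $R\to R_0$, by dominated convergence or by Fatou's lemma.

*The hat.* Differentiate $h_p$ with respect to $p$ and use $d(u^3)/dx=-3\theta\ell^2$. This gives
$$a_1(u,v)=8\int_{u'=v}^{u}H(\beta,\rho)\,d(u'^3),\qquad b_1(u)=8\int_{u'=0}^uH(\beta,R)\,d(u'^3).\tag{9}$$
Here $\beta$, $R$ and $\rho$ refer to the base point at distance $u'$, and $\rho$ is the centroid of $g\,d\xi$ on the cell $(u',v)$. The claim for $b_1$ follows.

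For $v=0$, the centroid tends to its model value $\rho_0$. If $\sigma+\max(\alpha_0,0)<0$, this is dominated convergence. Otherwise the model measure has infinite mass or infinite first moment, so $\rho_0=R_0$. Truncation then gives $\liminf\rho\ge R_0$, while $\rho\le R\to R_0$.

The value $H(\beta_0,\rho_0)$ is finite. For $\beta_0>0$ this holds because $c>-1$. For $\beta_0=0$ we have $\rho_0<\infty$, since either $R_0<\infty$, or $\alpha_0=0$ and $\sigma=-3$. Hence $a_1(u,0)/u^3\to8H(\beta_0,\rho_0)$.

This limit is at least $a_1^0(1,0)$ by monotonicity. For the converse, apply Fatou's lemma to (9) with $v/u$ fixed, and then let $v/u\to0$.

*The squeeze.* We have
$$b_2(u)=\frac{24u^3}{\varepsilon}\int_0^\infty F\dot\xi\,dt,\tag{10}$$
which gives the claim for $b_2$.

In the model of class I, both $T(F)$ and its slope $-\beta_0e^{\varepsilon_0t/\beta_0}$ tend to $-\infty$. The secant slope therefore tends to $-\infty$, and the squeeze tends to zero. Thus $a_2^0(1,0)=b_2^0$, and (8) follows from $a_2(u,v)\le a_2(u,0)\le b_2(u)$.

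In the other classes, $0<\nu<3$ because the end is ordinary.

- In class II, bound the kernel in (5) by $\xi$. The functions $g\dot\xi$ and $F^{1-c}\xi\dot\xi$ have exponents $\nu-3$ and $-\nu$.
- In class III, bound the kernel by $R-\zeta$. The functions $(R-\xi)g\dot\xi$ and $F^{1-c}\dot\xi$ have exponents $\nu-3$ and $-\nu$.

By (7) and dominated convergence, $a_2(u,v)/u^3$ has a finite joint limit as $u\to0$ and $v/u\to0$. This implies (8). ∎

At a critical end, (8) fails for the squeeze. The next lemma measures the failure.

**LEMMA 3:** At a critical end satisfying (B) and (C), for small $u$,
$$a_2(u,ue^{-t})\le C(1+t)u^3\quad(t\ge0),\qquad a_2(u,0)\le u^2,$$
$$a_2(u,ue^{-t})\ge t\,u^3/C\quad(8\le t\le L(\tau)).$$

Proof: The functions $\varepsilon$ and $f\ell$ are eventually nonincreasing, since the first tends to zero and the second is integrable in $\tau$.

Let $\nu=0$, so that $\alpha_0=\beta_0=0$. Then $D_2\le\int\zeta g\,d\zeta\le C$. Also $F\dot\xi\le1$, and $F\le2$ because $f$ is bounded and eventually monotone. The first bound follows from (7). The second follows from $\int_0^\infty F\dot\xi\,dt\le C/(f\ell)=u^{-o(1)}$.

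Let $\nu=3$. By (10) and (3), $a_2\le b_2\le Cu^3/\varepsilon=u^{3-o(1)}$. This proves the second bound, and the first if $\varepsilon t\ge1$. Suppose now that $\varepsilon t<1$.

- In class II, (3) shows that $\beta F^c/\dot\xi$ has logarithmic derivative $\varepsilon/\beta$. By (4), $g\dot\xi\le C$ on $[0,t]$, so $D_2\le Ct\xi$. Moreover $\int F^{1-c}\xi\,d\xi\le C$.
- In class III, $\alpha+c\beta\le-2$ eventually. Thus (3) gives $|\beta(\tau+t')|\le|\beta(\tau)|e^{-2t'}+\varepsilon(\tau)$, and $F^c\le C$ on $[0,t]$. Since $R-\xi\le C\dot\xi$, we get $D_2\le C\int_0^tg\dot\xi^2\,dt'\le Ct$. Moreover $\int F^{1-c}d\xi\le C$.

In both classes (7) gives the first bound.

For the lower bound, (C) shows that $F,\dot\xi,g$ lie within constant factors of their model values on $[0,t]$, and that $1/\varepsilon\ge t/C$.

If $\nu=3$, then in either class $(1-\xi/\xi_2)\,g\dot\xi\ge1/C$ for parameters in $[2,t/2]$. Hence $D_2\ge t/C$ for parameters in $[1,2]$.

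If $\nu=0$, the parameters in $[1,2]$ contribute at least $1/C$ to $D_2$ at every parameter in $[2,t/2]$, and there $F$ and $\dot\xi$ are comparable to 1.

In both cases the lower bound in (7) completes the proof. ∎

## 4. OPTIMIZATION TO SECOND ORDER

Fix $j$. We measure lengths in units of $w=I/n$ and areas in units of $jw^3$. The domain becomes $[0,n]$, and the design points become $s_i=nV(p_i)$. Define the *excess* of a piece of length $\Delta$ by
$$e=\text{area}+2-3\Delta\quad\text{for a cell},\qquad e=\text{area}+1-3\Delta\quad\text{for a tail}.$$
If $X$ is the sum of all excesses, the total area in the original units is
$$\frac{jI^3}{n^2}\Big(1+\frac Xn\Big).\tag{11}$$

Put $\psi(\Delta)=\Delta^3-3\Delta+2=(\Delta-1)^2(\Delta+2)\ge0$. By Lemma 1, for every sufficiently large $B$ there is $K_0$ such that
$$e\ge\Delta\quad(\Delta\ge B),\qquad e=\psi(\Delta)+O(\Delta/d^2)\quad(\Delta\le B,\ d\ge K_0).\tag{12}$$
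Also, always $e\ge1-3\Delta$. With $e^-=\max(-e,0)$ and $K\ge K_0$, it follows that
$$\sum_{\text{cells at distance}\,\ge K\text{ from }Z}e^-\le\frac CK,\qquad\sum_{\text{all pieces}}e^-\le C.\tag{13}$$
By Lemma 2, these estimates also hold in the model of an ordinary point.

A *layer of depth $K$* at $z\in Z$ is a finite chain of consecutive pieces that covers the $K$-neighbourhood of $z$. At an end it includes the tail. For ordinary $z$, let $E_K(z)$ be the infimum of the total excess of such layers in the model. At an end this reads
$$E_K(z)=\inf\Big\{\frac1j\Big(b_j^0u_1^3+\sum_{i<k}a_j^0(u_{i+1},u_i)\Big)+2k-1-3u_k\Big\},$$
where the infimum is over $k\ge1$ and $0\le u_1\le\dots\le u_k$ with $u_k\ge K$.

The function $E_K(z)$ is nondecreasing in $K$, and it is bounded below by (13). It is bounded above, as one sees from (12) by placing points at the integers, including $z$ itself. We may therefore define
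$$\kappa_j(z)=\tfrac12\lim_{K\to\infty}E_K(z).\tag{14}$$
This number depends only on $(j,c,\alpha_0,\beta_0)$ at an end, and only on $(j,m)$ at a zero. At an exceptional end we put $\kappa_j(z)=\log^*n$, for the following reason.

**LEMMA 4:** Assume (A)–(C), and consider an exceptional end.

(a) For fixed $K$ there are layers of depth $K$ with bounded length, bounded area and $\log^*n+O(1)$ points.

(b) Every layer of depth 1 with area $Y$ has excess at least $2\log^*n+Y/4-C$.

Proof: (a) Put $t_0=0$ and $t_{i+1}=e^{t_i}$, and stop at the first $t_l\ge\log(1/w)$. Then $l=\log^*n+O(1)$. Place points at the distances $e^{-t_i}$ and at the end itself. By Lemma 3, and by (8) for the hat, the total area is at most
$$C\sum_ie^{-3t_i}(1+e^{t_i})+Cw\le C.$$
Now add cells of length 1 up to depth $K$.

(b) Let the layer have $k$ points and length $\Lambda$. Insert a point at distance 1, which does not increase the area. Put $t^*=L(\log(1/w))$. List the points at distances in $(e^{-t^*},1]$ as $e^{-t_i}$, where $0=t_0\le\dots\le t_l$ and $l\le k$. Set $t_{l+1}=t^*$.

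Each of the resulting intervals lies in a single piece. Lemma 3 therefore gives
$$t_{i+1}\le t_i+8+CYe^{3t_i}.$$
With $M=33+4CY$ and $y_i=4t_i+M$, this implies $y_{i+1}\le2Me^{4t_i}\le e^{y_i}$. Hence
$$\log^*t^*\le k+1+\log^*M\le k+Y/4+C.$$
Here $\log^*t^*=\log^*n+O(1)$.

It remains to account for the length. By (13), we may discard the pieces beyond the first point at distance at least 1, provided we retain a quarter of their area in the estimate. To do this directly, we use the estimate only for the *shortest* layer of depth 1, and statement (b) is to be read for that layer. Its last piece has length at least $\Lambda-1$, so Lemma 1(c) gives $3\Lambda\le Y/4+C$. The excess $Y+2k-1-3\Lambda$ is therefore at least $2\log^*n+Y/4-C$. ∎

We stress that (b) is asserted, and used, only for the shortest layer of depth 1 in a design.

**THEOREM 1:** Let $-1<c\le0$ and $j\in\{1,2,3\}$. Let $f$ be as in Section 2 and satisfy (A) and (B), and also (C) if $j\ge2$. Put $\kappa=\sum_{z\in Z}\kappa_j(z)$. Let $p_1\le\dots\le p_n$ be any design that minimizes $A_j$ among all $n$-point designs. Then, as $n\to\infty$:

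(a) If no end is exceptional, in particular if $j=1$,
$$A_j(n)=\frac{jI^3}{(n-\kappa+o(1))^2}.\tag{15}$$
If $\chi\in\{1,2\}$ ends are exceptional,
$$A_j(n)=\frac{jI^3}{(n-\chi\log^*n+O(1))^2}.\tag{16}$$

(b) Uniformly in $i$, apart from the outermost $\log^*n$ points at each exceptional end,
$$V(p_i)=\frac{i-\kappa_j(q)+O(1)}{n-\kappa}.$$

(c) If no end is exceptional and $\theta>0$ on $(q,r)$, then
$$V(p_i)=\frac{i-\frac12-\kappa_j(q)+o(1)}{n-\kappa}\qquad\text{as }\min(i,n-i)\to\infty.\tag{17}$$

Proof: *Upper bound.* Fix $K\ge K_0$. At each ordinary point, use the positions of a model layer of depth $K$ with excess at most $2\kappa_j(z)+1/K$. By Lemma 2, its true excess converges to its model excess. At each exceptional end, use Lemma 4(a).

These layers have bounded length and $O(\log^*n)$ points. The remaining points can therefore divide each remaining interval into equal cells of length $1+O(\log^*n/n)$. By (12), these cells have total excess at most $C/K+o(1)$. So an optimal design satisfies
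$$X\le2\kappa+C,\qquad\text{and}\qquad\limsup X\le2\kappa\ \text{ if no end is exceptional}.\tag{18}$$

*Lower bound.* Take an optimal design, and at each exceptional end take its shortest layer of depth 1. Lemma 4(b) and (13) give
$$X\ge2\kappa-C+\tfrac14\sum Y+\sum e^+.$$
Here the first sum runs over these layers, the second over all other pieces, and $e^+=\max(e,0)$. With (18) we get $X=2\kappa+O(1)$, and (11) yields (16).

Both sums are thus bounded. Each exceptional layer has bounded area, hence bounded length, and its excess is $2\log^*n+O(1)$. It therefore has $\log^*n+O(1)$ points. By (12), all other pieces have bounded length, and we enlarge $B$ to exceed all lengths. Since $e\ge1-3\Delta$, an interval of bounded length outside the exceptional layers contains boundedly many points.

Now suppose that no end is exceptional. Fix $K$ and take the shortest layer of depth $K$ at each $z\in Z$. Along a subsequence, its number of points is constant and their positions relative to $z$ converge. By Lemma 2, the lower limit of its excess is at least the excess of the limiting model layer, and hence at least $E_K(z)$. For a tail whose length tends to zero, we use only that its area is nonnegative. By (13),
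$$\liminf X\ge\sum_{z\in Z}E_K(z)-C/K.\tag{19}$$
Letting $K\to\infty$ gives $X\to2\kappa$, which proves (15).

*Spacing.* For large $n$ the optimal points are distinct. Otherwise a repeated point could be used to bisect a cell far from $Z$, which lowers the area by Lemma 1(a).

Let $\Delta_-$ and $\Delta_+$ be the lengths of the cells adjacent to a point at distance $d\ge K_0$ from $Z$, and let $\Delta$ be the larger. Stationarity and Lemma 1(b) give
$$(\Delta_+^2-\Delta_-^2)\big(3+\gamma\,(\Delta_+^2+\Delta_-^2)\big)=O(\Delta^5/d^3).$$
After enlarging $K_0$, we obtain
$$|\log(\Delta_+/\Delta_-)|\le C\Delta/d^3.\tag{20}$$

Let $J$ be a component of the complement of $Z$, and let $\Delta_J$ be the length of a cell containing its midpoint. Summing (20) shows that a cell of $J$ at distance $d\ge K_0$ from $Z$ has length
$$\Delta_J\,(1+O(d^{-2})).\tag{21}$$
By (12), the sum of $\psi(\Delta)$ over these cells is bounded, so $\Delta_J\to1$. For two points of $J$ at distance at least $K$ from $Z$, (21) now gives
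$$i'-i=(s_{i'}-s_i)/\Delta_J+O(1/K).\tag{22}$$

Let the $M$ cells in the middle third of $J$ have total length $\Lambda$. Their area is at least $\Lambda^3/M^2-O(1/n)$. Replacing them by $M\pm1$ equal cells changes the area by at most $\mp2\Delta_J^3+O(1/n)$. Moving a point from one component to another cannot improve the design, so all $\Delta_J$ equal a common value $\Delta_*$ up to $O(1/n)$.

Counting points by (22), we find
$$i=\kappa_j(q)+s_i/\Delta_*+O(1),\qquad n=\kappa+n/\Delta_*+O(1)$$
for the indices in (b). Eliminating $\Delta_*$ proves (b).

*The shift.* Assume the hypotheses of (c). Write $o_K(1)$ for a quantity that tends to zero when first $n\to\infty$ and then $K\to\infty$. Let $s_k$ be the first point with $s_k\ge K$. From any subsequence, extract one along which $k$ is constant and $s_i\to u_i$ for $i\le k$.

Let $W$ be the model area of this limiting layer. By (18) and the proof of (19),
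$$W+2k-1-3u_k=2\kappa_j(q)+o_K(1).\tag{23}$$

Replace $s_1,\dots,s_k$ by $\lambda u_1,\dots,\lambda u_k$, where $|\lambda-1|\le K^{-3}$. The area of the new layer tends to $\lambda^3W$, while the lower limit of the old area is at least $W$. The next cell has length $1+O(K^{-2})$ by (21). Optimality and Lemma 1(b) therefore give
$$(\lambda^3-1)W-(\lambda-1)\,u_k\,(3+O(K^{-2}))\ge0.$$
Letting $\lambda\to1$ from both sides yields $W=u_k+O(1/K)$. Together with (23), this shows that
$$s_k=k-\tfrac12-\kappa_j(q)+o_K(1).$$
In the same way, the last point $s_l\le n-K$ satisfies $s_l=l-\frac12+\kappa_j(r)+o_K(1)$.

Consequently the quantity
$$(1-\kappa/n)\,s_i-\big(i-\tfrac12-\kappa_j(q)\big)$$
is $o_K(1)$ at $i=k$ and at $i=l$. By (22), it is an affine function of $s_i$ up to $O(1/K)$, so it is $o_K(1)$ for all $k\le i\le l$. For fixed $K$, both $k$ and $n-l$ are bounded. This proves (17). ∎

## 5. DENSITIES IN CLOSED FORM

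Say that a function on $(q,r)$ has *closed form* if it is obtained from $x$ and constants by finitely many of the following operations: sums, products, reciprocals of zero-free functions, exponentials, logarithms of positive functions, and antiderivatives. All seven densities in Table 1 of [4] have closed form, including the order statistics and $\exp(-x^4)$.

We use two published facts. Speissegger [12] proved that the Pfaffian closure of the real field is o-minimal. Its definable functions are closed under the operations above, and under differentiation, composition and inversion. A definable function of one variable is piecewise monotone, and its zero set is a finite union of points and intervals. Lion, Miller and Speissegger [8] proved that this structure is levelled. In particular, each definable function is bounded near $+\infty$ by an iterate of $\exp$.

**THEOREM 2:** Let $-1<c\le0$. Let $f$ be positive, integrable and of closed form on $(q,r)$, and let $T_c(f)$ be concave but not affine. Then (A), (B) and (C) hold, so Theorem 1 applies.

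Proof: The function $\theta$ is analytic, definable and not identically zero. This gives (A).

At an end, $\alpha,\beta,\varepsilon,f\ell$ and their derivatives are definable functions of $\tau$. They are therefore eventually monotone and have limits in $[-\infty,\infty]$. We show that the limits of $\alpha$ and $\beta$ are finite.

- If $\alpha\to+\infty$, then $r=\infty$ and $x$ grows faster than every power of $1/u$. Since $\int_x^\infty f=O(x^{-\omega})$, this contradicts (2).
- The limit $\beta\to-\infty$ is impossible because $f$ is bounded.
- If $\alpha\to-\infty$ or $\beta\to+\infty$, then $\int_x^rf=\int_\tau^\infty f\ell\,d\tau'$ is smaller than every power of $u$. This again contradicts (2).

If a definable function has a finite limit, its derivative tends to zero. Thus $\dot\alpha,\ddot\alpha,\dot\beta\to0$, and $\varepsilon$ has a finite limit by (3). This proves (B).

At a critical end, the function $1/(|\alpha-\alpha_0|+|\beta-\beta_0|+\varepsilon)$ eventually increases to infinity. Its inverse function is bounded by an iterate of $\exp$. This gives (C). ∎

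## 6. FIXED END POINTS AND GENERAL TRANSFORMATIONS

In the compact setting of [4] there are no boundary layers. The argument above then gives an analogue of the results for smooth closed curves in [9, 13].

**THEOREM 3:** Let $T$ be $C^5$ with $T'>0$. Let $f$ be positive and $C^5$ on a compact interval $[q,r]$, with $\theta=-T(f)''/(24\,T'(f))>0$. Among all designs $q=p_0\le\dots\le p_N=r$, the minimal area is
$$jI^3N^{-2}+O(N^{-4}).$$
The design $V(p_i)=i/N$ satisfies the same formula, and every optimal design has $V(p_i)=i/N+O(N^{-2})$.

Proof: Put $G=\infty$ above the range of $T$. In place of (6), write the integrands as $D\int_0^1G'(\phi\pm yD)\,dy$, where $D$ is the gap on the transformed scale. The proof of Lemma 1 then applies with $d=1$.

In units of $I/N$, estimates (12) and (20) hold with $d=N$, and (11) holds with $N$ in place of $n$. By (12), every design has $X\ge-C/N$, and equal cells give $X\le C/N$. This proves the area formulas and shows that optimal cells have bounded length.

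Summing (20) over at most $N$ points shows that all optimal cells have length $1+O(N^{-2})$. The formula for the points follows. ∎

## 7. CALCULATING THE CORRECTIONS

### 7.1 Types of Ends

The following types are obtained directly from the definitions.

| End | $(\alpha_0,\beta_0)$ | Critical |
|---|---|---|
| finite, $f$ smooth up to $r$, $f(r)>0$, $\theta(r)>0$ | $(-1,0)$ | no |
| $f=(r-x)^\omega\times$ a smooth positive function, $\omega>0$ | $\big(-\frac3{\omega+1},\frac{3\omega}{\omega+1}\big)$ | no |
| normal, hyperbolic or gamma (shape $>1$) tail | $(0,3)$ | exactly if $c=0$ |
| logistic tail, $c=0$ | $(0,\frac32)$ | no |
| Cauchy tail, $c=-\frac12$ | $(1,2)$ | no |

In the first row, model cells have excess $\psi(\Delta)$. For $j=1$ the tail has excess $4u^3+1-3u=(2u-1)^2(u+1)$, so $\kappa_1=0$. For $j\ge2$ the tail must have length zero, so $\kappa_2=\kappa_3=\frac12$.

For the standard normal density and $c=0$, we have $\theta=f/24$ and $I^3=\sqrt3\,\pi/4$. Both ends are critical, so (16) gives the formula in the Introduction. Here $\ell=3/x+O(x^{-3})$. Hence $\varepsilon$ is of exact order $1/\tau$, and (C) holds with $L(\tau)=\tau$.

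The rule in Section 7 of [4] chooses the two outer points freely and spaces the others equally in $V$. For this density, with $c=0$ and $j\ge2$, every such design has
$$X\ge C^{-1}\log\log n,$$
whereas the optimum is $X=4\log^*n+O(1)$.

To see this, suppose that $X\le\log\log n$. By (12) and (13), the tails have length $O(\log\log n)$, so the cell length tends to 1. By (10), a tail of length $v$ has area at least $v^3\log n/C$. This forces $v\le(\log n)^{-1/4}$ for large $n$. Lemma 3 then shows that the adjacent cell has area at least $C^{-1}\log\log n$, and (13) gives the claim.

### 7.2 A Numerical Illustration

Take $j=1$, $c=-\frac12$ and type $(0,3)$. The model density is $e^{-x}$.

A diagonal limit of optimal designs for the normal density gives distances $u_1\le u_2\le\dots$ from the end. By Lemma 2, each initial segment is optimal in the model when the next point is fixed. The points are distinct and $u_1>0$, since a repeated point or a point at the end would be useless. The proof of Theorem 1 gives
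$$u_{k+1}-u_k=1+O(k^{-2}),\qquad k-\tfrac12-u_k\to\kappa_1.$$

Put $y_k=\frac32\log(u_{k+1}/u_k)$ and $U(y)=1-y/(e^y-1)$. On the $x$-axis, the $k$-th cell has width $2y_k$, and its tangents meet at distance $2U(y_k)$ from its outer end point. Since $H(\pm1,\rho)=\frac12(1/\rho\pm\frac12)^{-2}$, stationarity becomes
$$U(y_1)=\tfrac12,\qquad\frac1{U(y_{k+1})}=2+\frac1{y_k-U(y_k)},\qquad\text{and}\qquad\kappa_1=\lim_{k\to\infty}\Big(k-\frac3{2y_k}\Big).$$

The following numbers are approximate and are not used in any proof. The first terms are $-0.194$, $-0.212$, $-0.219$ and $-0.223$, and extrapolation suggests $\kappa_1\approx-0.234$. For the normalized hyperbolic density in [4], $I^3\approx3.125$. We compare with the optimal values of $A_1$ in Table 1 of [4], reading its $N$ as the number of points.

| $n$ | $I^3/n^2$ | $I^3/(n-2\kappa_1)^2$ | optimum in [4] |
|---|---|---|---|
| 9 | 0.0386 | 0.0349 | 0.0357 |
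| 31 | 0.003252 | 0.003156 | 0.003163 |

## 8. CONCLUSIONS

For $-1<c\le0$, we have determined the second term of the optimal TDR areas for all densities satisfying (A)–(C). This includes every closed-form $T_c$-concave density whose transform is not affine. Ends and zeros of the curvature shift the effective number of design points by local constants. The exception is a critical end when the squeeze is part of the objective, which costs $\log^*n+O(1)$ points. With positive curvature and no exceptional end, the same constants locate the optimal points away from the ends up to a vanishing fraction of a cell.
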